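# Clustering arbitrarily dependent time series is nearly as hard as estimation in bounded convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider grouping time series of length $n$ by their distributions when the dependence between the series is unrestricted. Each series is i.i.d. or Markov of a fixed order. Its (transition) density belongs to a known convex class and is bounded above and away from zero. For independent samples, comparing distributions can be polynomially easier than estimating them. We prove that without independence this advantage disappears, in every such class. For a fixed number of series, the smallest $L_2$ separation at which clustering is possible equals the estimation rate given by local metric entropy, up to a factor $\log n$ for i.i.d. series and $\log^2 n$ for Markov series. Above a constant multiple of that rate, we determine the optimal error exponent up to constants. For i.i.d. series, the clustering and estimation rates agree up to a factor $n^{o(1)}$ in every norm. The main tool is the construction of a single sample that is, up to a small error, a correctly distributed sample from each of several independently drawn distributions.

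**Keywords:** Clustering, Time Series, Minimax Rates, Two-Sample Testing, Couplings

## 1. Introduction

A natural goal in clustering time series is to group together exactly those series that have the same distribution. Khaleghi et al. (2016) showed that this goal is attainable in the limit for all stationary ergodic distributions, given the number of clusters. Their model constrains only the distribution of each individual series, and allows the series to be coupled in any way. They ask for the smallest probability of error at a finite sample size, and for algorithms that attain it. They single out i.i.d. series as the first case to understand.

Experience with independent samples suggests that one should avoid estimating the distributions. On an alphabet of size $S$, estimation to a fixed accuracy in total variation takes order $S$ observations, whereas testing two distributions for equality takes order $S^{2/3}$. Smooth densities show a similar polynomial gap.

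We show that, in bounded convex models, every such gap is due to independence between the samples. Under arbitrary dependence, it is nearly minimax optimal to estimate each distribution separately and then group the estimates.

### 1.1 Problem setup

We observe $N$ series of length $n$. Each is a stationary Markov chain of order $k\ge0$, where $k=0$ means i.i.d. The transition densities lie in a convex class $\mathcal P$ and take values in $[1/B,B]$. There are $\kappa$ distinct densities, $2\le\kappa<N$, at pairwise distances at least $\varepsilon$. Nothing else is assumed about the joint distribution. We write $R_n(\varepsilon)$ for the minimax probability of returning a wrong partition. Constants $c,C>0$ depend only on $B$, $k$ and $\kappa$.

### 1.2 Results

The central result (Theorem 10) turns a local packing, of the kind used with Fano's inequality, into a lower bound for clustering. After the packing is shrunk by logarithmic factors, any fixed list of partitions can be made to produce nearly the same distribution of the data. This has the following consequences.

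**The $L_2$ distance (Theorem 13).** Let $\varepsilon_n$ be the radius at which the local metric entropy of $\mathcal P$ crosses $n\varepsilon^2$. Put $\lambda_n=\log n$ if $k=0$, and $\lambda_n=\log^2n$ if $k\ge1$. Then
$$R_n(\varepsilon)\ge\tfrac12\quad\text{for }\varepsilon\le c\,\varepsilon_n/\lambda_n,\qquad R_n(\varepsilon)\le Ne^{-cn\varepsilon^2}\quad\text{for }\varepsilon\ge C\varepsilon_n .$$
The exponent has the right order when the diameter of $\mathcal P$ exceeds $(\kappa-1)\varepsilon$.

**Any norm, i.i.d. series (Theorem 14).** Let $e_n$ be the minimax estimation risk in the chosen norm. Then $R_n(\varepsilon)\ge1/2$ for $\varepsilon\le e_n\exp(-C\sqrt{\log n})$, while $R_n(\varepsilon)\le5Ne_n/\varepsilon$ for every $\varepsilon$. This covers total variation, the Wasserstein-1 distance on a bounded space, and kernel distances with bounded kernels.

For example, take a Hölder ball of smoothness $\beta$ on $[0,1]^D$, restricted to densities with values in $[1/B,B]$. For fixed $N$, the critical $L_2$ separation is $n^{-\beta/(2\beta+D)}$ up to a logarithm. With independent series, $n^{-2\beta/(4\beta+D)}$ suffices.

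For two clusters of i.i.d. series on a finite alphabet, we remove the logarithm: for fixed $N$, the required length is of order $S/\varepsilon^2$ (Proposition 16). We do not know whether the logarithms can be removed in general.

### 1.3 Methodology and algorithms

The lower bounds rest on one object: a sample $\mathbf x$ together with *independent* random parameters $a$ and $b$, such that $\mathbf x$ has distribution $P_a$ given $a$, and distribution $P_b$ given $b$. Generate three series from the pairs $(a,b)$, $(a,b')$ and $(a',b')$. Conditionally on $(a,a')$, the first two series form a cluster. Conditionally on $(b,b')$, the last two do. No algorithm can be right in both cases.

The construction is easiest to picture for a Gaussian mean. Starting from $\theta_0$, repeatedly observe $\theta_{j-1}+g_j$ and draw $\theta_j$ from the posterior given this one observation. Write the observation also as $\theta_j+g_j'$. Then
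$$\theta_0+\sum_{j=1}^q g_j=\theta_q+\sum_{j=1}^q g'_j .$$
The sum on the left is Gaussian and independent of $\theta_0$. By reversibility, the sum on the right is Gaussian and independent of $\theta_q$. It remains to make $\theta_0$ and $\theta_q$ nearly independent.

We show that a packing of size $M$ carries a prior for which this takes only $O(\log\log M)$ steps. For densities, we replace the addition of noise by an exact cancellation between mixture components. Markov chains are then handled by regeneration. The upper bounds use standard estimators.

### 1.4 Related Work

The clustering objective is due to Ryabko (2010) and Khaleghi et al. (2016). They give finite-sample upper bounds under mixing conditions, without matching lower bounds.

The sharp results closest to our question assume independent samples. For finite alphabets, these include Batu et al. (2013) and Chan et al. (2014) on two-sample testing, and Kumar et al. (2025) on clustering. Arias-Castro et al. (2018), following Ingster, treat smooth densities, and Gerber and Polyanskiy (2024) study the three-sample problem. Valiant and Valiant (2011) showed that testing on a finite alphabet becomes almost as hard as estimation when equality is relaxed to closeness. Here the distributions within a cluster are exactly equal.

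Entropy characterizations of estimation rates go back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Shrotriya and Neykov (2022) show that local entropy gives the $L_2$ rate for bounded convex classes of densities. Our estimation arguments follow this tradition and are included as tools. The contribution of the paper is the lower bound for dependent samples.

Two known ideas enter its proof. The choice of the prior uses the link between entropy contraction and concave envelopes (Ahlswede and Gács, 1976; Anantharam et al., 2013). Reading a reversible chain in both directions is the idea behind the forward–backward martingale decomposition (Lyons and Zheng, 1988; Naor et al., 2006). Hua et al. (2026) study a related existence question, namely which random vectors are sums of a few arbitrarily coupled Gaussians. We do not use their result.

### 1.5 Organization

Section 2 fixes the notation and Section 3 defines the risk. Section 4 contains the results and their proofs. Section 5 lists open questions.

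## 2. Preliminaries

Let $(\mathcal X,\mu)$ be a standard Borel probability space, and fix $k\ge0$, $B\ge2$ and $n\ge2$. A transition density is a function $p(y\mid z)$ of $z\in\mathcal X^k$ and $y\in\mathcal X$ that integrates to one in $y$. Densities that agree almost everywhere are identified.

Except in Section 4.5, $\mathcal P$ is a **convex** set of transition densities, with more than one element, such that
$$1/B\le p\le B\qquad\text{for all }p\in\mathcal P .$$
By Doeblin's condition, each $p$ defines a unique stationary process, which is ergodic. Let $P_p$ be the distribution of its first $n$ symbols. Any $k$ consecutive symbols have a density between $B^{-k}$ and $B^k$, also conditionally on the past.

We write $\|\cdot\|$ for the norm of $L_2(\mu^{k+1})$, so that $\|p-p'\|\le B$ on $\mathcal P$. The letter $d$ denotes the distance induced by an arbitrary finite seminorm on the linear span of $\mathcal P-\mathcal P$. Shannon entropy, mutual information, relative entropy and total variation are denoted by $H$, $I$, $D$ and $\mathrm{TV}$. Logarithms are natural.

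**Definition 1 (Local entropy)** *Let $\mathcal H(\varepsilon)$ be the supremum of $\log|F|$ over finite sets $F\subset\mathcal P$ that lie within $L_2$ distance $\varepsilon$ of some element of $\mathcal P$ and have pairwise $L_2$ distances greater than $\varepsilon/2$. Put*
$$\varepsilon_n:=\sup\{\varepsilon>0:\mathcal H(\varepsilon)\ge n\varepsilon^2\}.$$

The radius $\varepsilon_n$ is finite. Taking two points on a segment shows that $\varepsilon_n\ge\min\{\operatorname{diam}\mathcal P,\sqrt{(\log2)/n}\}$.

**Lemma 2** *The function $\mathcal H$ is non-increasing. If $F\subset\mathcal P$ lies within $L_2$ distance $2^j\tau$ of an element of $\mathcal P$ and has pairwise distances greater than $\tau$, then $\log|F|\le(j+1)\mathcal H(\tau)$.*

**Proof** By convexity, a packing can be shrunk towards its centre, which gives monotonicity. A maximal packing is a cover, so a ball of radius $s\ge\tau$ in $\mathcal P$ is covered by at most $e^{\mathcal H(\tau)}$ balls of radius $s/2$. After $j+1$ such steps the radius is $\tau/2$, and each ball contains at most one point of $F$. ■

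## 3. Clustering protocol

**Definition 3 (Instances and risk)** *An instance is a distribution of $(\mathbf x_1,\dots,\mathbf x_N)\in(\mathcal X^n)^N$ under which each $\mathbf x_i$ has distribution $P_{p_i}$ for some $p_i\in\mathcal P$. Its ground truth $\mathcal G$ is the partition of $\{1,\dots,N\}$ by the value of $p_i$. The instance is $\varepsilon$-separated if $d(p_i,p_j)\ge\varepsilon$ whenever $p_i\ne p_j$. For $2\le\kappa<N$, put*
$$R_n(\varepsilon):=\inf_f\ \sup\ \Pr\big(f(\mathbf x_1,\dots,\mathbf x_N)\ne\mathcal G\big).$$
*The supremum is over $\varepsilon$-separated instances with $\kappa$ clusters, and is $0$ if there are none. The clustering function $f$ may be randomized, and may depend on $\mathcal P$, $\varepsilon$ and $\kappa$.*

**Remark 4 (Estimate, then link)** Compute an estimate $\hat p_i$ from each $\mathbf x_i$. Link $i$ and $j$ if $d(\hat p_i,\hat p_j)<\varepsilon/2$, and return the connected components. The answer is correct whenever every estimate is within $\varepsilon/5$ of the truth. Under any dependence, the probability of error is therefore at most
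$$N\sup_{p\in\mathcal P}P_p\big(d(\hat p,p)>\varepsilon/5\big).$$
This rule does not use $\kappa$.

## 4. Main Theoretical Results

Section 4.1 gives the basic construction, and Section 4.2 derives the general lower bound from it. The remaining sections apply the bound.

### 4.1 One sample with several explanations

**Definition 5 (Ambiguous prior)** *Let $(P_\theta)_{\theta\in\Theta}$ be a finite family of distributions. A prior $\pi$ on $\Theta$ is $(K,\gamma)$-ambiguous if there is a Markov kernel $W$ with the following property. If $a_1,\dots,a_K$ are i.i.d. with law $\pi$ and $\mathbf x\sim W(\cdot\mid a_1,\dots,a_K)$, then for every $j$ the law of $(a_j,\mathbf x)$ is within $\gamma$ in total variation of $\pi(a)P_a(d\mathbf x)$.*

We first find a prior under which an observation contracts relative entropy. The uniform prior need not have this property, because some features of the parameter may be easy to learn even when the parameter itself is not.

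**Lemma 6** *Let $|\Theta|=M$, and let the distributions $P_\theta$ have bounded likelihood ratios with respect to one another. Suppose that $D(P_\theta\|P_*)\le\frac14\log M$ for some $P_*$ and all $\theta$. Write $\nu P=\sum_\theta\nu(\theta)P_\theta$. There is a prior $\pi$ with $0<\pi(\theta)\le M^{-1/2}$ for all $\theta$ and*
$$D(\nu P\|\pi P)\le\tfrac12D(\nu\|\pi)\qquad\text{for every prior }\nu.\tag{1}$$

**Proof** Let $I(\nu)=\sum_\theta\nu(\theta)D(P_\theta\|\nu P)$, and let $\pi$ maximize the continuous function $\Phi(\nu)=\frac12H(\nu)-I(\nu)$. For every distribution $\xi$,
$$\sum_\theta\nu(\theta)D(P_\theta\|\xi)=I(\nu)+D(\nu P\|\xi).\tag{2}$$
Taking $\xi=P_*$ and $\nu$ uniform gives $\Phi(\pi)\ge\frac14\log M$.

Put $D_\theta=D(P_\theta\|\pi P)<\infty$, $Z=\sum_\theta e^{-2D_\theta}$ and $g(\theta)=e^{-2D_\theta}/Z$. By (2),
$$\Phi(\nu)-D(\nu P\|\pi P)=\tfrac12H(\nu)-\sum_\theta\nu(\theta)D_\theta=\tfrac12\log Z-\tfrac12D(\nu\|g).$$
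The left side is maximal at $\pi$, and the right side is maximal only at $g$. Hence $\pi=g$ and $\log Z=2\Phi(\pi)\ge\frac12\log M$, which gives the bounds on $\pi$. The identity now reads
$$D(\nu P\|\pi P)=\tfrac12D(\nu\|\pi)+\Phi(\nu)-\Phi(\pi),$$
and (1) follows. ■

In the next construction, the time indices are divided at random into groups. Some groups drive the steps of a reversible chain of parameters. The others cancel the effect of the intermediate parameters.

**Proposition 7** *Let $\zeta$ be a probability measure on a standard Borel space, and let $|\Theta|=M$. Suppose that the functions $u_\theta$, $\theta\in\Theta$, satisfy*
$$\int u_\theta\,d\zeta=0,\qquad|u_\theta|\le\tfrac12,\qquad m\int u_\theta^2\,d\zeta\le\tfrac14\log M.\tag{3}$$
*Let $K\ge2$ and $r\ge1$ be integers, and let $Q\ge2Kr$. Then the family $\big((1+u_\theta/Q)\zeta\big)^{\otimes m}$ has a $(K,\gamma)$-ambiguous prior $\pi$ with*
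$$\max_\theta\pi(\theta)\le M^{-1/2},\qquad\gamma=\big(K2^{-r-1}\log M\big)^{1/2}.$$

**Proof** Put $q=(K-1)r$. Multiplying the $u_\theta$ by $(2q-1)/Q$ preserves (3), so we may take $Q=2q-1$. Relative entropy is at most the $\chi^2$ divergence. Hence Lemma 6 applies to $P_\theta=((1+u_\theta)\zeta)^{\otimes m}$ with $P_*=\zeta^{\otimes m}$. Let $\pi$ be the resulting prior.

*Construction.* Give each $t\le m$ an independent uniform label from the $Q$ labels $1,\dots,q,1',\dots,(q-1)'$. Let $S_i$ and $S_i'$ be the sets of indices labelled $i$ and $i'$. For $\mathbf z=(z_1,\dots,z_m)$, put
$$F_i(\theta)=\prod_{t\in S_i}(1+u_\theta(z_t)),\qquad F'_i(\theta)=\prod_{t\in S'_i}(1-u_\theta(z_t)),\qquad Z_i=\sum_\theta\pi(\theta)F_i(\theta).$$
Draw $\theta_0\sim\pi$. Then, for $i=1,\dots,q$:

1. Draw $z_t$, $t\in S_i$, independently from $(1+u_{\theta_{i-1}})\zeta$.
2. Draw $\theta_i$ with probabilities $\pi(\theta)F_i(\theta)/Z_i$.
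3. If $i<q$, draw $z_t$, $t\in S_i'$, independently from $(1-u_{\theta_i})\zeta$.

With respect to counting measure and $\zeta^{\otimes m}$, the labels, the parameters and $\mathbf z$ have joint density
$$Q^{-m}\prod_{i=0}^q\pi(\theta_i)\ \prod_{i=1}^q\frac{F_i(\theta_{i-1})F_i(\theta_i)}{Z_i}\ \prod_{i=1}^{q-1}F'_i(\theta_i).\tag{4}$$

*Every parameter explains the sample.* We claim that, for each $0\le j\le q$, the pair $(\theta_j,\mathbf z)$ has density
$$\pi(\theta_j)\prod_{t=1}^m\big(1+u_{\theta_j}(z_t)/Q\big).\tag{5}$$
Fix $\theta_j$ and $\mathbf z$, and sum (4) over the other variables, starting from the right end.

If $j<q$, summing over $\theta_q$ removes the factor $\pi(\theta_q)F_q(\theta_q)/Z_q$. Suppose also that $j<q-1$. The sets $S_q$ and $S'_{q-1}$ now enter only through $F_q(\theta_{q-1})F'_{q-1}(\theta_{q-1})$. Fix their union $T$ and sum over all ways of dividing it between them. The result is
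$$\prod_{t\in T}\big[(1+u_{\theta_{q-1}}(z_t))+(1-u_{\theta_{q-1}}(z_t))\big]=2^{|T|}.$$
Thus the labels $q$ and $(q-1)'$ merge into one label of weight $2$. The parameter $\theta_{q-1}$ now enters only through $\pi(\theta_{q-1})F_{q-1}(\theta_{q-1})/Z_{q-1}$, which sums to one.

Continuing in this way, we eliminate every $\theta_i$ with $i>j$, and merge the labels $i+1$ and $i'$ for $j<i<q$. The same steps from the left end eliminate every $\theta_i$ with $i<j$, and merge the labels $i$ and $i'$ for $0<i<j$.

What remains is $Q^{-m}\pi(\theta_j)$ times a product over $t$ of a weight determined by the label of $t$. The weight is $2$ for a merged label, $1+u_{\theta_j}(z_t)$ for the labels $j$ and $j+1$, and $1-u_{\theta_j}(z_t)$ for the label $j'$. If $j\in\{0,q\}$, then only one of the labels $j,j+1$ exists, and $j'$ does not. In all cases the weights add up to $Q+u_{\theta_j}(z_t)$. Summing over the labels gives (5).

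*Distant parameters are nearly independent.* Given the labels, $(\theta_i)$ is a Markov chain. Each of its transitions $T_i$ can be performed by drawing a sample from $P_\theta$, keeping the coordinates in $S_i$, and drawing from their posterior under $\pi$. Hence $\pi T_i=\pi$. By data processing and (1),
$$D(\nu T_i\|\pi)\le\tfrac12D(\nu\|\pi)\qquad\text{for all }\nu.$$
After $r$ steps from a state $\theta$, the divergence from $\pi$ is therefore at most $2^{-r}\log(1/\pi(\theta))$.

By the chain rule, the conditional law of $(\theta_0,\theta_r,\dots,\theta_{(K-1)r})$ has divergence at most $K2^{-r}H(\pi)\le K2^{-r}\log M$ from $\pi^{\otimes K}$. By convexity, the same holds after averaging over the labels. By Pinsker's inequality, the total variation distance is at most $\gamma$.

Let $W$ be the conditional law of $\mathbf z$ given these $K$ parameters. Supplying $W$ with exactly independent parameters changes the joint law by at most $\gamma$. Together with (5), this proves the statement. ■

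### 4.2 Indistinguishable partitions

**Lemma 8** *Let $\pi$ be a $(K,\gamma)$-ambiguous prior on a finite subfamily of $(P_p)_{p\in\mathcal P}$. Suppose that two independent draws from $\pi$ are at $d$-distance less than $\varepsilon$ with probability at most $\beta$, and that $\eta:=N\gamma+N^2\beta/2<1$. Let $\mathcal G^1,\dots,\mathcal G^K$ be partitions of $\{1,\dots,N\}$.*

*Then there are distributions $\mathbf P,\mathbf P_1,\dots,\mathbf P_K$ such that each $\mathbf P_j$ is a mixture of $\varepsilon$-separated instances with ground truth $\mathcal G^j$, and $\mathrm{TV}(\mathbf P_j,\mathbf P)\le\eta$.*

**Proof** For every $j$ and every block of $\mathcal G^j$, draw a parameter from $\pi$, all independently. Let $a_j(i)$ be the parameter of the block of $\mathcal G^j$ that contains $i$. Given the parameters, draw the series independently, with $\mathbf x_i\sim W(\cdot\mid a_1(i),\dots,a_K(i))$. Let $\mathbf P$ be the law of the data.

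Fix $j$ and condition on all the parameters of $\mathcal G^j$. For each $i$, the other $K-1$ arguments of $W$ remain i.i.d. with law $\pi$. So the conditional law of $\mathbf x_i$ depends only on $a_j(i)$, and its expected total variation distance from $P_{a_j(i)}$ is at most $\gamma$.

Modify each series by a maximal coupling so that its conditional law is exactly $P_{a_j(i)}$. This changes the data with probability at most $N\gamma$. Finally, condition on the event that the parameters of $\mathcal G^j$ are pairwise $\varepsilon$-separated. Its complement has probability at most $N^2\beta/2$. The resulting law is $\mathbf P_j$. ■

**Definition 9 (Packing)** *An $(n,\delta)$-packing of size $M$ is a family $p_1,\dots,p_M\in\mathcal P$ with pairwise $d$-distances at least $\delta$, such that some $\bar p\in\mathcal P$ satisfies $n\|p_\theta-\bar p\|^2\le\log M$ for all $\theta$.*

**Theorem 10 (Packings obstruct clustering)** *Let $\mathcal G^1,\dots,\mathcal G^K$ be $K\ge2$ distinct partitions of $\{1,\dots,N\}$, and let $0<\eta<1/2$. Suppose that $\mathcal P$ has an $(n,\delta)$-packing of size $M\ge N^4/\eta^2$. Put $L_*=1$ if $k=0$, and $L_*=\log(nN/\eta)$ if $k\ge1$. Let*
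$$\varepsilon\le\frac{c\,\delta}{KL_*\log\big(NK\eta^{-1}\log M\big)},$$
*where $c>0$ depends only on $B$ and $k$.*

*Then for each $j$ there is a mixture of $\varepsilon$-separated instances with ground truth $\mathcal G^j$, and all $K$ mixtures are within $\eta$ in total variation of one distribution. In particular, every clustering function errs with probability at least $1-1/K-\eta$ on one of these instances.*

**Proof** Put $r=\lceil\log_2(8N^2K\eta^{-2}\log M)\rceil$ and $Q=2Kr$. The error $\gamma$ in Proposition 7 is then at most $\eta/(4N)$. Let $s=\max_\theta\|p_\theta-\bar p\|$, so that $ns^2\le\log M$. For $0<\alpha\le1$, the densities
$$\tilde p_\theta=\bar p+\alpha(p_\theta-\bar p)$$
belong to $\mathcal P$ and are $\alpha\delta$-separated.

We show that, for some $\alpha\ge c/(QL_*)$, the family $(P_{\tilde p_\theta})$ has a $(K,\eta/(2N))$-ambiguous prior with atoms at most $M^{-1/2}$. Lemma 8 with $\beta=M^{-1/2}$ then gives the mixtures. The last assertion follows because, under the common distribution, some $\mathcal G^j$ is returned with probability at most $1/K$.

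*The i.i.d. case.* Take $\alpha=1/(2B^2Q)$, $\zeta=\bar p\mu$, $m=n$ and $u_\theta=Q\alpha(p_\theta-\bar p)/\bar p$. Then $|u_\theta|\le1/2$ and $\int u_\theta^2\,d\zeta\le s^2/4$, so (3) holds. Since $(1+u_\theta/Q)\zeta=\tilde p_\theta\mu$, Proposition 7 gives the required prior.

*The Markov case.* In this part, constants depend only on $B$ and $k$. Group the symbols into frames of length $k$. The frames form a first-order chain on $\mathcal X^k$. Write $h_\theta$ and $\bar h$ for its transition densities under $\tilde p_\theta$ and $\bar p$. Both take values in $[B^{-k},B^k]$.

With $b=B^{-k}/2$, define transition densities $g_\theta,\bar g\le2B^k$ by
$$h_\theta=b+(1-b)g_\theta,\qquad\bar h=b+(1-b)\bar g .$$
Then $g_\theta/\bar g=1+v_\theta$, where $v_\theta=(h_\theta-\bar h)/(\bar h-b)$. The denominator is at least $b$. Telescoping the products of $k$ factors that define $h_\theta$ and $\bar h$ gives
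$$\sup|v_\theta|\le C\alpha,\qquad\int v_\theta^2\,d\mu^{2k}\le C\alpha^2s^2.\tag{6}$$

An *excursion* is generated as follows. Draw a length $\ell$ with $\Pr(\ell=i)=b(1-b)^{i-1}$. Draw $y_1\sim\mu^k$, and generate $y_2,\dots,y_\ell$ using $g_\theta$. Call its law $E_\theta$, and let $\zeta$ be the law obtained using $\bar g$.

Concatenating independent excursions gives the frame chain started from $\mu^k$. Using the same regeneration times, we can couple this chain to the stationary one so that they agree after the first excursion.

Choose an integer $L$ with $1\le L\le CL_*$ and $(n+L+1)(1-b)^L\le\eta/(4N)$, and put $m=n+L$. Let $\varphi$ be the map that concatenates $m$ excursions, discards $L$ frames, and keeps the next $n$ symbols. By the coupling, the image of $E_\theta^{\otimes m}$ under $\varphi$ is within $(1-b)^L$ of $P_{\tilde p_\theta}$.

Define
$$w_\theta=\mathbb I\{\ell\le L\}\Big(\prod_{i<\ell}\big(1+v_\theta(y_i,y_{i+1})\big)-1\Big).$$
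Under $\zeta$, this function has mean zero given $\ell$. The probability measure $(1+w_\theta)\zeta$ agrees with $E_\theta$ on $\{\ell\le L\}$. Hence the image of $((1+w_\theta)\zeta)^{\otimes m}$ under $\varphi$ is within $(m+1)(1-b)^L\le\eta/(4N)$ of $P_{\tilde p_\theta}$.

Take $\alpha=c'/(QL)$ with $c'$ small. Then $L\sup|v_\theta|\le1$, and so
$$|w_\theta|\le e\,\mathbb I\{\ell\le L\}\sum_{i<\ell}|v_\theta(y_i,y_{i+1})|.$$
Given $\ell$, each pair $(y_i,y_{i+1})$ has density at most $4B^{2k}$ under $\zeta$. Also $\mathbb E\ell^2\le2/b^2$. By (6) and the Cauchy–Schwarz inequality,
$$\sup|w_\theta|\le C\alpha L,\qquad\int w_\theta^2\,d\zeta\le C\alpha^2s^2 .$$
Since $m/L^2\le2n$, the functions $u_\theta=Qw_\theta$ satisfy (3) when $c'$ is small enough. Apply Proposition 7 and compose its kernel with $\varphi$. The total error is at most $\eta/(2N)$, as required. ■

Put $M_0=36(\kappa+1)^4$. Recall that $\lambda_n=\log n$ if $k=0$, and $\lambda_n=\log^2n$ otherwise.

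**Corollary 11** *If $\mathcal P$ has an $(n,\delta)$-packing of size at least $M_0$, then $R_n(\varepsilon)\ge1/2$ for all $N>\kappa$ and all $\varepsilon\le c\delta/\lambda_n$.*

**Proof** Since $\|p_\theta-\bar p\|\le B$, we can discard members of the packing until $\log M\le Cn$, keeping $M\ge M_0$. Apply Theorem 10 to $\kappa+1$ series, three distinct partitions into $\kappa$ blocks, and $\eta=1/6$. For larger $N$, append copies of the first series. ■

**Remark 12 (Two samples; joint stationarity)** Take $N=K=2$ and $\eta=1/10$ in Theorem 10. Under the hypothesis of Corollary 11, every test of $p_1=p_2$ against $d(p_1,p_2)\ge c\delta/\lambda_n$ then has worst-case error at least $2/5$. So the impossibility thresholds in Theorems 13(b) and 14 also hold for the two-sample problem.

For $k=0$, Theorem 10 remains true for jointly stationary ergodic instances, with $\delta$ replaced by $\delta/\sqrt T$ and the error $\eta$ by $\eta+1/T$, for any integer $T\ge1$. To see this, shrink the packing to a $(Tn,\delta/\sqrt T)$-packing and construct instances of length $Tn$. Concatenate independent copies of each instance, with a uniformly random shift. Each series is still exactly i.i.d., and a window of length $n$ lies inside one copy with probability at least $1-1/T$.

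### 4.3 The quadratic distance

In this section $d(p,p')=\|p-p'\|$. For a series $X_1,\dots,X_n$, write $C_t=(X_{t-k},\dots,X_{t-1})$ and define the least-squares score
$$\Gamma(p)=\sum_{t=k+1}^n\Big[p(X_t\mid C_t)-\tfrac12\int p(y\mid C_t)^2\,\mu(dy)\Big].$$

**Algorithm 1** (input: the series and $\varepsilon$)

1. Put $a=8B^k$ and $\tau=\varepsilon/(5(a+1))$.
2. Fix a maximal set $\mathcal N\subset\mathcal P$ with pairwise distances greater than $\tau$.
3. For each series, let $\hat p_i$ maximize its score over $\mathcal N$.
4. Link $i$ and $j$ if $\|\hat p_i-\hat p_j\|<\varepsilon/2$, and return the connected components.

**Theorem 13** *For every convex class $\mathcal P$ of order-$k$ transition densities with values in $[1/B,B]$, the following hold in the $L_2$ distance.*

*(a) If $\varepsilon\ge C\varepsilon_n$, then Algorithm 1 errs with probability at most $Ne^{-cn\varepsilon^2}$ on every $\varepsilon$-separated instance with $\kappa$ clusters.*

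*(b) If $\varepsilon\le c\,\varepsilon_n/\lambda_n$, then $R_n(\varepsilon)\ge1/2$.*

*(c) If $(\kappa-1)\varepsilon<\operatorname{diam}\mathcal P$, then $R_n(\varepsilon)\ge c\min\{1,(N-\kappa)e^{-Cn\varepsilon^2}\}$.*

Only part (b) exploits dependence between the series.

**Proof** *(a)* We have $\varepsilon\le B$ and $N\ge3$. For small $c$, the bound is trivial if $n\varepsilon^2$ is below any given constant. We may therefore assume that $n\ge2k$ and that $n\varepsilon^2$ is large.

We first show that, if $p,p_0,p_1\in\mathcal P$ and $\|p-p_0\|\le\|p_1-p_0\|/a$, then
$$P_p\big(\Gamma(p_1)\ge\Gamma(p_0)\big)\le e^{-c_0n\|p_1-p_0\|^2}\tag{7}$$
for some $c_0=c_0(B,k)>0$. Let $\xi_t$ be the $t$-th term of $\Gamma(p_1)-\Gamma(p_0)$, and put
$$U_t=\int(p_1-p_0)^2(y\mid C_t)\,\mu(dy),\qquad V_t=\int(p-p_0)^2(y\mid C_t)\,\mu(dy).$$
Given the past, $\xi_t$ has mean at most $\sqrt{U_tV_t}-U_t/2\le V_t-U_t/4$ and variance at most $BU_t$. It differs from its mean by at most $2B$.

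Let $\sigma=1/(8(k+1)B^2)$ and $Y_t=V_t-U_t/8$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{\sigma\xi_t}\mid\text{past}]\le e^{\sigma Y_t}$. Thus $\mathbb Ee^{\sigma\sum(\xi_t-Y_t)}\le1$, and the Cauchy–Schwarz inequality gives
$$\Pr\Big(\sum\xi_t\ge0\Big)\le\mathbb Ee^{\sigma\sum\xi_t/2}\le\big(\mathbb Ee^{\sigma\sum Y_t}\big)^{1/2}.$$

Put $\sigma'=(k+1)\sigma$. Given the symbols before time $t-k$, the density of $C_t$ lies in $[B^{-k},B^k]$. Also $e^{x-y}\le1+2x-y/2$ for $x,y\in[0,1]$. The conditional mean of $e^{\sigma'Y_t}$ is therefore at most
$$1+2\sigma'B^k\|p-p_0\|^2-\tfrac1{16}\sigma'B^{-k}\|p_1-p_0\|^2\le\exp\big(-\tfrac1{32}\sigma'B^{-k}\|p_1-p_0\|^2\big).$$
Iterate this bound along each residue class of $t$ modulo $k+1$, and combine the classes by Hölder's inequality. This proves (7) with $c_0=\sigma B^{-k}/128$.

For $C$ large we have $\mathcal H(\tau)\le\mathcal H(2\varepsilon_n)<4n\varepsilon_n^2\le c_0n\tau^2/4$. In particular, $\mathcal N$ is finite by Lemma 2. Choose $p_0\in\mathcal N$ within $\tau$ of the true density $p$. Divide the points of $\mathcal N$ farther than $a\tau$ from $p_0$ into the shells $2^{j-1}\tau<\|p_1-p_0\|\le2^j\tau$. By Lemma 2 and (7),
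$$P_p\big(\|\hat p-p\|>\varepsilon/5\big)\le\sum_{j\ge1}e^{(j+1)\mathcal H(\tau)-c_0n4^{j-1}\tau^2}\le\sum_{j\ge1}e^{-c_0n4^{j-1}\tau^2/2}\le e^{-cn\varepsilon^2}.$$
Remark 4 completes the proof of (a).

*(b)* Choose $s\in(\varepsilon_n/2,\varepsilon_n]$ with $\mathcal H(s)\ge ns^2$. This gives an $(n,s/2)$-packing of some size $M\ge2$, contained in a ball of radius $s$, with $ns^2\le\log M$. If $M<M_0$, replace it by $M_0$ equally spaced points on the segment between two of its members. In either case we have an $(n,s/(2M_0))$-packing of size at least $M_0$. Apply Corollary 11.

*(c)* Choose $\kappa$ densities on a segment, with consecutive distances $\varepsilon$, and assign them to the first $\kappa$ series. Let $p,p'$ be two consecutive ones. Assign $p$ or $p'$ to each remaining series by a fair coin, and generate all series independently.

The chain rule gives $D(P_p\|P_{p'})\le2k\log B+nB^{k+1}\varepsilon^2$. The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-D}$. Hence $\omega:=1-\mathrm{TV}(P_p,P_{p'})\ge ce^{-Cn\varepsilon^2}$. A correct partition determines all the coins, so the probability of success is at most $(1-\omega/2)^{N-\kappa}$. ■

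### 4.4 Arbitrary norms

Now let $k=0$, and let $d$ come from any seminorm. Define the minimax estimation risk
$$e_n=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E_p\,d(\hat p,p).$$
Estimators may be randomized. To avoid questions of measurability, they take countably many values in $\mathcal P$.

**Theorem 14** *For i.i.d. series from any convex class of densities with values in $[1/B,B]$, and for any seminorm,*
$$R_n(\varepsilon)\le5Ne_n/\varepsilon\ \text{ for all }\varepsilon>0,\qquad R_n(\varepsilon)\ge\tfrac12\ \text{ for }0<\varepsilon\le e_n\exp(-C\sqrt{\log n}).$$

To apply Corollary 11 we need a packing, and the following auxiliary fact about estimation supplies one. Its proof repeatedly coarsens a description of the unknown density. Each round roughly doubles the error of the description and sharply reduces its entropy.

**Lemma 15** *Let $k=0$. If $\mathcal P$ has no $(n,\delta)$-packing of size at least $M_0$, then $e_n\le\delta\exp(C\sqrt{\log n})$.*

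**Proof** Put
$$j=\lceil\sqrt{\log n}\rceil,\quad m=\lfloor n/(j+1)\rfloor\ge1,\quad\Lambda^2=16B(j+1)e^j,\quad\Delta=\Lambda\delta,\quad n_0=n/\Lambda^2 .$$
Then $8Bn_0/m\le e^{-j}$.

Suppose that $F\subset\mathcal P$ is $\Delta$-separated in $d$ and lies within $L_2$ distance $s$ of a point of $\mathcal P$. Shrinking $F$ towards that point by the factor $\Lambda$ and using the hypothesis, we get
$$\log|F|\le\log M_0+n_0s^2.\tag{8}$$
So every such ball has a $\Delta$-net in $d$ whose size satisfies (8). In particular, $\mathcal P$ has a $\Delta$-net $\mathcal N$ with $\log|\mathcal N|\le Cn$. Applying (8) to segments of $L_2$ length at most $n_0^{-1/2}$, and subdividing longer segments, gives
$$d(p,p')\le C\Delta\big(1+\sqrt{n_0}\,\|p-p'\|\big).\tag{9}$$

Let $p$ have any finitely supported prior, and let $X_1,X_2,\dots$ be i.i.d. from $p$. Write $X^t=(X_1,\dots,X_t)$. For $i=0,\dots,j$ we construct a time $t_i\le im$ and a partition of the support that depends on $X^{t_i}$. Its cells have $d$-diameter at most $\rho_i$, where $\rho_0=2\Delta$ and $\rho_{i+1}=2\rho_i+2\Delta$. Let $A_i$ be the cell containing $p$, and put $H_i=H(A_i\mid X^{t_i})$. The net $\mathcal N$ gives the first partition, with $t_0=0$ and $H_0\le Cn$.

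Suppose that stage $i$ is complete. By the chain rule, there is $t\in[t_i,t_i+m-1]$ with $I(A_i;X_{t+1}\mid X^t)\le H_i/m$. Put
$$Y=\mathbb E[p\mid A_i,X^t],\qquad\bar Y=\mathbb E[p\mid X^t].$$
Both densities belong to $\mathcal P$. Since $Y$ lies in the convex hull of $A_i$, we have $d(p,Y)\le\rho_i$. The mutual information equals $\mathbb E\,D(Y\|\bar Y)$, and
$$D(Y\|\bar Y)\ge\int\big(\sqrt Y-\sqrt{\bar Y}\big)^2d\mu\ge\|Y-\bar Y\|^2/(4B).$$
Therefore
$$2n_0\,\mathbb E\|Y-\bar Y\|^2\le e^{-j}H_i.\tag{10}$$

Condition on $X^t$, and put $J=1+\lfloor n_0\|Y-\bar Y\|^2\rfloor$. Round $Y$ to a $\Delta$-net of the ball of radius $\sqrt{J/n_0}$ about $\bar Y$. Merge the cells that give the same $J$ and the same net point. The merged cells have diameter at most $\rho_{i+1}$. A positive integer variable has entropy at most its mean. So, by (8), the merged partition has conditional entropy at most $\log M_0+2\mathbb E[J\mid X^t]$.

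Set $t_{i+1}=t$. Among the finitely many partitions with diameters at most $\rho_{i+1}$, take the first one of least conditional entropy. This choice is measurable, and (10) gives
$$H_{i+1}\le\log M_0+2+e^{-j}H_i .$$
Since $e^{-j^2}\le1/n$, it follows that $H_j\le C$.

Apply (10) once more with $i=j$, at a time $t\le n$. By (9),
$$\mathbb E\,d(p,\bar Y)\le\rho_j+C\Delta\le C2^j\Delta .$$
Rounding $\bar Y$ to $\mathcal N$ adds at most $\Delta$. Thus every finitely supported prior admits an $\mathcal N$-valued estimator with Bayes risk at most $C2^j\Delta$.

The randomized $\mathcal N$-valued estimators form a weak-* compact convex subset of $L_\infty(\mu^n)^{\mathcal N}$. The risk at each $p$ is affine and continuous on this set. The minimax theorem therefore gives $e_n\le C2^j\Lambda\delta\le\delta\exp(C\sqrt{\log n})$. ■

**Proof** [of Theorem 14] The upper bound follows from Remark 4 and Markov's inequality. By Lemma 15, for every $0<\delta<e_n\exp(-C\sqrt{\log n})$ there is an $(n,\delta)$-packing of size at least $M_0$. Apply Corollary 11, and absorb the factor $c/\log n$ by increasing $C$. ■

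### 4.5 Finite alphabets

When the family has a product structure, the ambiguous sample can be built one coordinate at a time, and no logarithm is lost.

**Proposition 16** *Let $\mathcal P$ be the set of all distributions on $S$ symbols, let $k=0$ and $\kappa=2$, and let $d$ be total variation. Then $R_n(\varepsilon)\le\frac{5N}{2\varepsilon}\sqrt{S/n}$. If $S$ is larger than an absolute constant, $\varepsilon\le1/8$ and $n\le cS/\varepsilon^2$, then $R_n(\varepsilon)\ge2/5$.*

**Proof** The empirical distribution has risk at most $\frac12\sqrt{S/n}$. With Remark 4, this gives the upper bound.

For the lower bound, put $m=\lfloor S/2\rfloor$. For $\theta\in\{\pm1\}^m$, give the symbols $2i-1$ and $2i$ the probabilities $(1\pm4\varepsilon\theta_i)/(2m)$. By Hoeffding's inequality, two independent uniform choices of $\theta$ are $\varepsilon$-separated except with probability at most $e^{-m/8}$.

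Take a Poisson number of observations with mean $2n+100$. The $m$ pairs of counts are independent, and the law of the $i$-th pair is $E_+$ or $E_-$ according to $\theta_i$. We have $D(E_+\|E_-)\le C(n+50)\varepsilon^2/m$. Under our assumptions, Pinsker's inequality gives $\mathrm{TV}(E_+,E_-)\le1/2$. So there is a probability measure $E_0\le2\min(E_+,E_-)$. Define
$$W(\cdot\mid+,-)=W(\cdot\mid-,+)=E_0,\qquad W(\cdot\mid+,+)=2E_+-E_0,\qquad W(\cdot\mid-,-)=2E_--E_0 .$$
Averaging over either sign leaves the law that corresponds to the other.

Apply this kernel independently to the $m$ pairs. Put the resulting symbols in random order and keep the first $n$, padding arbitrarily if necessary. By Chebyshev's inequality, padding is needed with probability at most $1/100$. Hence the uniform prior is $(2,1/100)$-ambiguous.

Lemma 8 does not use the bounds on the densities. Apply it to three series and the partitions $\{1,2\},\{3\}$ and $\{1\},\{2,3\}$. For large $S$ it gives $\eta\le1/10$, and so an error of at least $2/5$. For larger $N$, append copies of the first series. ■

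## 5. Discussion

In bounded convex i.i.d. and Markov models, arbitrary dependence between the series makes clustering nearly as hard as estimation. Several questions remain open.

**The remaining factors.** The logarithm in Proposition 7 is the mixing time of the parameter chain. The second logarithm for Markov series comes from truncating the excursions. Proposition 16 suggests that neither may be needed. We have no example in which they are, or in which the larger factor of Theorem 14 is.

**Wider classes.** The cancellation in Proposition 7 requires bounded likelihood ratios, and its extension to dependent observations uses regeneration. We have not treated unbounded densities in general, or processes with infinite memory.

**Limited dependence.** Our instances couple whole series to one another. Restrictions on the joint distribution, such as a bound on the mutual information between the series, may give rates between those of testing and estimation.

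**Computation.** The net in Algorithm 1 can be exponentially large. By Remark 4, any efficient estimator for the class can be used in its place.
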